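\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TP}{\mathrm{TP}_\infty}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Correlation of Totally Positive Polynomial Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum correlation Bernstein copula with a density of degree $d$ in each
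variable has correlation $1-2/(d+2)$, and its density is totally positive of
every order ($\TP$). We prove that, over all copulas with a $\TP$ polynomial
density of degree at most $d$ in each variable, the supremum of the correlation
is $1-\Theta((\log d)^4/d^2)$. This order is attained within the construction of
Dou, Kuriki, Lin and Richards. Using theta functions, we build order-complete
weak Tchebycheff systems of $n$ polynomials of degree $O(n\log^2 n)$ that sum to
one and are localized at the scale $1/n$. The same systems give variation
diminishing polynomial operators of degree $d$ whose uniform error on Lipschitz
functions is $O((\log d)^2/d)$.

\medskip\noindent
\textbf{Keywords:} Bernstein copula; Order-complete weak Tchebycheff system;
Spearman's rho; Theta function; Total positivity; Variation diminishing operator
\end{abstract}

\section{Introduction: A review of the maximum correlation copulas}

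Baker \cite{Baker08} obtained bivariate distributions with prescribed marginals
by pairing order statistics from two independent samples. Their copulas are the
Bernstein copulas \cite{SS04}. Dou, Kuriki, Lin and Richards \cite{DKLR} placed
this construction in the following general setting.

A matrix, or a function of two ordered arguments, is called $\TP$ if all of its
minors, taken with increasing arguments, are nonnegative. Linearly independent
functions $B_1,\ldots,B_n$ on $[0,1]$ form an \emph{order-complete weak
Tchebycheff system} (OCWT-system) if $B_k(u)$ is $\TP$ in $(k,u)$. We call the
system \emph{normalized} if $\sum_k B_k=1$. For such a system, put
\[
 q_k=\int_0^1B_k(t)\,\dd t,\qquad \phi_k=B_k/q_k,\qquad
 \Phi_k(u)=\int_0^u\phi_k(t)\,\dd t .
\]
Every nonnegative matrix $R=(r_{k\ell})$ with row sums $q_k$ and column sums
$q_\ell$ defines a copula
\begin{equation}\label{C}
 C(u,v;R)=\sum_{k=1}^n\sum_{\ell=1}^n r_{k\ell}\,\Phi_k(u)\Phi_\ell(v).
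\end{equation}
It is shown in \cite{DKLR} that the correlation is largest when $R$ is diagonal.
The resulting \emph{maximum correlation copula} $C^*$ has the density
\begin{equation}\label{cstar}
 c^*(u,v)=\sum_{k=1}^n q_k\,\phi_k(u)\phi_k(v),
\end{equation}
which is $\TP$ by the Binet--Cauchy formula.

For the Bernstein polynomials of degree $d=n-1$, the correlation of $C^*$ is
$1-2/(d+2)$; see \cite{Baker08,LH10}, and see \cite{DKL13} for total positivity
of order two. For B-splines of fixed degree $d$ with equally spaced knots, it is
$1-(d+1)/n^2+O(n^{-3})$ by \cite{DKLR}. Thus splines approach the
Fr\'echet--Hoeffding upper bound much faster than Bernstein polynomials, but they
have only finitely many derivatives, and the constant grows with the degree.

Is the slow rate of the Bernstein copula forced by the combination of polynomial
form and total positivity? Two classical results point that way. Carnicer and
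Pe\~na \cite{CP93} proved that every normalized totally positive basis of the
polynomials of degree at most $d$ is obtained from the Bernstein basis by a
stochastic matrix. No such basis can give a larger correlation
(Remark~\ref{rem:full}). Berens and DeVore \cite{BD80} proved that the Bernstein
operator has the least second moment among operators into these polynomials that
reproduce linear functions and preserve convexity of all orders. We know of no
published family of $\TP$ polynomial copula densities that improves on the order
$1/d$.

We show that the answer is negative, and we find the exact order. Let $\rho_d$ be
the supremum of $\corr(U,V)$ over all copulas whose density is $\TP$ and is a
polynomial of degree at most $d$ in each variable. Our main result is that
\begin{equation}\label{main}
 1-\rho_d\asymp\frac{(\log d)^4}{d^2},\qquad d\ge2 .
\end{equation}
The order is attained by densities of the form (\ref{cstar}), built from about
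$d/\log^2d$ polynomials. Throughout, the constants implied by $O$ and $\asymp$
are absolute. We do not optimize them, and we claim no numerical improvement for
small $d$.

Section~\ref{sec:systems} constructs the polynomial OCWT-systems.
Section~\ref{sec:range} derives (\ref{main}) and some consequences, using a lower
bound proved in Section~\ref{sec:tp}. The construction depends on a formula for
certain Wronskians in terms of theta functions, which is established in
Section~\ref{sec:theta}.

\section{Polynomial OCWT-systems}\label{sec:systems}

The B-splines of low degree are concentrated on intervals of length $O(1/n)$. The
next theorem shows that polynomials can imitate them without losing total
positivity.

\begin{theorem}\label{thm:system}
There is an absolute constant $K$ such that, for every $n\ge2$, there is a
normalized OCWT-system of polynomials $B_1,\ldots,B_n$ of degree at most
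$Kn\log^2n$ satisfying
\begin{equation}\label{local}
 0\le B_k(u)\le Ke^{-|nu-k|},\qquad u\in[0,1],\quad k=1,\ldots,n .
\end{equation}
\end{theorem}

The proof needs three lemmas. The first is due to Whitney \cite{Whitney52} and
Loewner \cite{Loewner55}; see also \cite{FZ00}. We write $e_i$ for the standard
basis vectors.

\begin{lemma}\label{lem:LW}
\emph{(a)} Every nonsingular $\TP$ matrix has the form $\cL\Delta\mathcal U$,
where $\Delta$ is a positive diagonal matrix and each of $\cL$ and
$\mathcal U^\T$ is a product of matrices $\Id+t\,e_{i+1}e_i^\T$ with $t\ge0$.

\emph{(b)} Every square $\TP$ matrix is a limit of nonsingular $\TP$ matrices.
\end{lemma}

The second lemma turns densities into a normalized system. Its proof uses the
corner cutting factorization of Goodman and Micchelli \cite{GM88}.

\begin{lemma}\label{lem:diff}
Let $g_1,\ldots,g_{n-1}$ be continuous probability densities on $[0,b]$ such that
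all minors of $g_i(x)$ with $0<x<b$ are strictly positive. Let $F_i$ be their
distribution functions, and put $F_0=1$ and $F_n=0$. Then the functions
$F_{k-1}-F_k$, $k=1,\ldots,n$, form a normalized OCWT-system on $[0,b]$.
\end{lemma}

\begin{proof}
The functions sum to one. Fix $0<x_1<\cdots<x_n<b$. These points divide $[0,b]$
into intervals numbered $0,\ldots,n$. Let $P=(P_{ij})_{0\le i,j\le n}$ have first
row $e_0^\T$ and last row $e_n^\T$, and for $0<i<n$ let $P_{ij}$ be the integral
of $g_i$ over the $j$th interval. By multilinearity, all minors of the inner rows
are positive. Hence $P$ is stochastic, nonsingular and $\TP$.

For any stochastic matrix $S$ of this size, define
\[
 \widehat S_{kj}=\sum_{l<j}(S_{k-1,l}-S_{kl}),\qquad 1\le k,j\le n .
\]
Then $\widehat{\Id}=\Id$ and $\widehat P_{kj}=F_{k-1}(x_j)-F_k(x_j)$.

Write $P=E_1\cdots E_q$ with the factors of Lemma~\ref{lem:LW}(a), and let $D_a$
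be the diagonal matrix of row sums of $E_{a+1}\cdots E_q$. Then $D_0=D_q=\Id$.
Replacing $E_a$ by $D_{a-1}^{-1}E_aD_a$ makes every factor stochastic. Thus $P$
arises from $\Id$ by operations that replace a row $i$ by $1-t$ times itself plus
$t$ times row $i-1$ or row $i+1$, where $0\le t<1$.

On the rows $y_k$ of $\widehat S$, these two operations act as
\[
 (y_i,y_{i+1})\mapsto((1-t)y_i,\ y_{i+1}+ty_i),\qquad
 (y_i,y_{i+1})\mapsto(y_i+ty_{i+1},\ (1-t)y_{i+1}),
\]
with rows outside $1,\ldots,n$ omitted. Each is multiplication by a nonsingular
nonnegative bidiagonal matrix. Therefore $\widehat P$ is nonsingular and $\TP$.
The endpoints are included by continuity.
\end{proof}

The third lemma is the crucial one, and is proved in Section~\ref{sec:theta}. For
a large integer $N$, put
\begin{equation}\label{theta}
 L=\lceil100\log N\rceil,\qquad
 \theta(x)=\sum_{j\in\mathbb Z}e^{-\pi L(x-j)^2}.
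\end{equation}
Thus $N\le e^{L/100}$. If $\|x\|$ denotes the distance from a real $x$ to
$\mathbb Z$, then
\begin{equation}\label{thetasize}
 e^{-\pi L/4}\le e^{-\pi L\|x\|^2}\le\theta(x)\le3e^{-\pi L\|x\|^2}.
\end{equation}

\begin{lemma}\label{lem:W}
For all sufficiently large $N$, there are real polynomials $p_0,\ldots,p_{N-1}$
of degree $O(NL^2)$ and nonzero real constants $c_k$ such that the Wronskians
$W_k(x)=\det\big(p_s^{(l)}(x)\big)_{0\le l,s<k}$ satisfy
\begin{equation}\label{W}
 W_k(x)=c_k\,\theta(x)^{k-1}\,\theta(x+k/2)\,\big(1+O(e^{-L})\big),
\end{equation}
uniformly for $0\le x\le N$ and $1\le k\le N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:system}]
For bounded $n$, the Bernstein polynomials suffice if $K$ is large. So let $n$ be
large, and apply Lemma~\ref{lem:W} with $N=2n$.

\smallskip\noindent
(i) \emph{Iterated integrals.}
Put $W_0=1$ and $w_0=W_1/c_1$, so that $e^{-L}\le w_0\le4$ on $[0,N]$. Let
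$\omega(t)$ be the constant multiple of $\theta(t)^2/\theta(t+1/2)^2$ whose
integral over $[-1/4,1/4]$ is one. By (\ref{thetasize}),
$\omega(t)\asymp Le^{-2\pi L\|t\|}$. By (\ref{W}), for $1\le j<N$ a constant
multiple $w_j$ of $W_{j+1}W_{j-1}/W_j^2$ satisfies
\[
 w_j(t)=\omega\big(t+(j+1)/2\big)\big(1+O(e^{-L})\big).
\]
Hence, on the intervals $I_l=[l/2-1/4,\,l/2+1/4)$ with $1\le l\le2n$,
\begin{equation}\label{cells}
 \int_{I_l}w_j=1+O(e^{-L})\ \text{ if $l+j$ is odd},\qquad
 \int_{I_l}w_j\le e^{-L}\ \text{ if $l+j$ is even}.
\end{equation}
The same upper bounds hold on $I_0=[0,1/4)$. Define $\psi_0=1$ and
\[
 \psi_k(x)=\int_{0<t_k<\cdots<t_1<x}w_1(t_1)\cdots w_k(t_k)\,\dd t,
 \qquad 1\le k<N .
\]

We recall two standard facts from the theory of Tchebycheff systems \cite{KS66}.
First, $w_0\psi_k$ is a linear combination of $p_0,\ldots,p_k$, and so is a
polynomial of degree $O(NL^2)$. Indeed, let $D=\dd/\dd x$. By Jacobi's identity
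for Wronskians, $Dw_k^{-1}D\cdots w_1^{-1}Dw_0^{-1}f$ is a nonvanishing multiple
of the Wronskian of $p_0,\ldots,p_k,f$, and it vanishes for $f=w_0\psi_k$.

Second, all minors of $\psi_k(x)$ with $x>0$ are strictly positive. To see this,
let $k_1<\cdots<k_r$ and $x_1<\cdots<x_r$, and subtract successive columns. If
$k_1\ge1$, this gives
\[
 \det\big(\psi_{k_a}(x_b)\big)=\int_{0<t_1<x_1<t_2<\cdots<t_r<x_r}
 \det\big(\tilde\psi_{k_a-1}(t_b)\big)\prod_b w_1(t_b)\,\dd t,
\]
where $\tilde\psi$ is formed from $w_2,w_3,\ldots$. If $k_1=0$, the formula holds
with $k_1$ and $t_1$ omitted. Induction on $k_r$ proves the assertion.

\smallskip\noindent
(ii) \emph{Size of the integrals.}
Let $k=2i$ with $1\le i<n$, and let $0\le x\le n$. Restricting each $t_j$ to
$I_{k+1-j}$ and using (\ref{cells}), we get
\begin{equation}\label{psilow}
 \psi_{2i}(x)\ge1/2,\qquad x\ge i+1/4 .
\end{equation}

For an upper bound, let $x\in I_l$. Split the integral according to the indices
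$l\ge l_1\ge\cdots\ge l_k\ge0$ with $t_j\in I_{l_j}$. Put $l_{k+1}=0$ and
$a_j=l_j-l_{j+1}$, so that $a_j\ge0$ and $\sum_ja_j\le l$. If $a_j=0$, then one
of $l_j+j$ and $l_{j+1}+j+1$ is even. Also, $l_{k+1}+k+1$ is odd. Consequently,
the number of $j\le k$ with $l_j+j$ even is at least half the number of zeros
among the $a_j$. By (\ref{cells}), the corresponding part of the integral is at
most $2\prod_{j:a_j=0}e^{-L/2}$. Therefore, for $e^{-L/3}\le s\le e^{-L/6}$,
\[
 s^l\psi_k(x)\le2\Big(e^{-L/2}+\frac{s}{1-s}\Big)^k
 =2s^k\big(1+O(e^{-L/6})\big)^k\le3s^k .
\]
Take $s=e^{-L/3}$ if $l\le k$, and $s=e^{-L/6}$ otherwise. Since
$|l-2x|\le1/2$, we obtain
\begin{equation}\label{psiup}
 \psi_{2i}(x)\le3\exp\Big(\frac L6+\frac{L(x-i)}2-\frac{L|x-i|}6\Big).
\end{equation}

\smallskip\noindent
(iii) \emph{Normalization.}
A Taylor polynomial $Q$ of $e^{-Lx/2}$, of degree $O(NL)$, satisfies
$1/2\le Q(x)e^{Lx/2}\le2$ on $[0,n]$. Let $g_i$ be the probability density on
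$[0,n]$ proportional to $Qw_0\psi_{2i}$. It is a polynomial of degree $O(NL^2)$.
By (\ref{psilow}), the integral of $e^{Li/2}Qw_0\psi_{2i}$ over $[i+1/4,i+1/2]$
is at least $e^{-5L/4}/16$. Together with (\ref{psiup}), this gives
\[
 g_i(x)\le\exp\big(2L-L|x-i|/6\big),
\]
which is at most $e^{-|x-i|}$ when $|x-i|\ge24$. Hence the distribution functions
satisfy $F_i(x)=O(e^{x-i})$ and $1-F_i(x)=O(e^{i-x})$. These bounds also hold on
$[0,n]$ for $F_0=1$ and $F_n=0$.

By (i) and Lemma~\ref{lem:diff}, the polynomials $B_k(u)=F_{k-1}(nu)-F_k(nu)$
form a normalized OCWT-system. Their degree is $O(n\log^2n)$, and (\ref{local})
follows from $B_k(u)\le\min\{F_{k-1}(nu),\,1-F_k(nu)\}$.
\end{proof}

\section{The maximum correlation copula: The optimal range}\label{sec:range}

Given a normalized OCWT-system, choose a label $Z$ with $\Pr(Z=k)=q_k$. Given
$Z=k$, draw $U$ and $V$ independently from $\phi_k$. Then $(U,V)$ has the density
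(\ref{cstar}), and $\Pr(Z=k\mid U=u)=B_k(u)$. For any numbers $z_1,\ldots,z_n$,
\begin{equation}\label{var}
 1-\corr(U,V)=6E(U-V)^2=12E\Var(U\mid Z)\le12E(U-z_Z)^2 .
\end{equation}
The first equality holds for every copula.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_1,\kappa_2>0$ such that the following hold
for every $d\ge2$.

\emph{(i)} There is a normalized OCWT-system of polynomials of degree at most $d$
whose maximum correlation copula has a $\TP$ density and satisfies
\[
 \corr(U,V)\ge1-\kappa_2\frac{(\log d)^4}{d^2}.
\]

\emph{(ii)} If $(U,V)$ has a $\TP$ copula density $c(u,v)$ that is a polynomial
of degree at most $d$ in $u$, then
\[
 \corr(U,V)\le1-\kappa_1\frac{(\log d)^4}{d^2}.
\]
\end{theorem}

\begin{proof}
For (i), we may assume that $d$ is large. Apply Theorem~\ref{thm:system} with
$n=\lfloor d/(K\log^2d)\rfloor$, where we may take $K\ge1$. The degree is then at
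most $d$. By (\ref{local}),
\begin{equation}\label{second}
 E(U-Z/n)^2\le K\sum_{k=1}^n\int_0^1(u-k/n)^2e^{-|nu-k|}\,\dd u\le\frac{4K}{n^2},
\end{equation}
and (i) follows from (\ref{var}).

For (ii), let $I_1,\ldots,I_m$ be consecutive intervals partitioning $[0,1]$. The
functions $\int_{I_j}c(u,v)\,\dd v$ are polynomials of degree at most $d$, and
they are $\TP$ in $(j,u)$ by multilinearity. Now combine Theorem~\ref{thm:lower}
below with $1-\corr(U,V)\ge6(E|U-V|)^2$.
\end{proof}

\begin{remark}\label{rem:full}
It is essential to use fewer than $d+1$ polynomials. If the $B_k$ span all
polynomials of degree at most $d$, then by \cite{CP93} the label $Z$ is a
randomized function of the label of the Bernstein system. This cannot decrease
$E\Var(U\mid Z)$, so the correlation is at most $1-2/(d+2)$.
\end{remark}

Among the equally spaced B-spline copulas in \cite[Table 1]{DKLR}, the largest
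correlation for a given $n$ is $1-1/n^2$. It belongs to the histogram, whose
density is discontinuous. Polynomials can match it with the same number of basis
functions.

\begin{corollary}
For every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $n\ge2$,
some normalized OCWT-system of $n$ polynomials of degree at most
$K_\varepsilon n\log^2n$ has maximum correlation at least
$1-(1+\varepsilon)/n^2$. For fixed $\varepsilon$, the order $n\log^2n$ of the
degree cannot be reduced.
\end{corollary}

\begin{proof}
Take the system of Theorem~\ref{thm:system} with $bn$ functions, and add them in
consecutive blocks of $b$. This gives a normalized OCWT-system of $n$ functions.
Let $Z$ be the original label, and put $Y=Z/(bn)$. The number
$Y'=(\lceil Z/b\rceil-1/2)/n$ depends only on the new label, and it is a nearest
point to $Y$ in the set $G=\{(k-1/2)/n:1\le k\le n\}$. Hence
$|U-Y'|\le2|U-Y|+\dist(U,G)$. By (\ref{second}),
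\[
 \big(E(U-Y')^2\big)^{1/2}\le\frac1n\Big(\frac{4\sqrt K}{b}+\frac1{\sqrt{12}}\Big).
\]
Choose $b$ large and use (\ref{var}). The last assertion follows from
Theorem~\ref{thm:main}(ii).
\end{proof}

The improvement extends to the whole family (\ref{C}).

\begin{corollary}
For $d\ge2$, take the system of Theorem~\ref{thm:main}(i). For every copula $C$
there is a parameter matrix $R$ with
\[
 \sup_{u,v}|C(u,v;R)-C(u,v)|=O\big((\log d)^2/d\big).
\]
If $C$ has a $\TP$ density, then so has $C(\cdot,\cdot\,;R)$. For
$C(u,v)=\min\{u,v\}$, no copula with a $\TP$ polynomial density of degree at most
$d$ achieves a smaller order.
\end{corollary}

\begin{proof}
We may assume that $d$ is large. Let $(U,V)\sim C$ and
$r_{k\ell}=E[B_k(U)B_\ell(V)]$. Given $(U,V)$, draw $U'$ and $V'$ independently
from $c^*(U,\cdot)$ and $c^*(V,\cdot)$. Then $(U',V')\sim C(\cdot,\cdot\,;R)$. By
symmetry and (\ref{local}),
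\[
 \Pr(U'\le u<U)=\Pr(U\le u<U')
 \le\sum_k\min\Big\{\int_0^uB_k,\int_u^1B_k\Big\}=O(1/n).
\]
The same holds for $V$, and the bound follows. Total positivity is preserved by
the Binet--Cauchy formula. Finally, any pair $(X,Y)$ with copula $\tilde C$ and
uniform marginals satisfies $E|X-Y|=2\int_0^1(u-\tilde C(u,u))\,\dd u$, so the
last assertion follows from Theorem~\ref{thm:lower}.
\end{proof}

Next consider operators of the form
\begin{equation}\label{T}
 Tf(u)=\sum_{k=1}^nf(u_k)B_k(u),\qquad 0\le u_1<\cdots<u_n\le1,
\end{equation}
where $B_1,\ldots,B_n$ is a normalized OCWT-system. They are \emph{variation
diminishing}: $Tf$ has no more sign changes on $[0,1]$ than $f$ has
\cite[Chapter 5]{Karlin68}. The Bernstein operator is an example. Its worst error
on $1$-Lipschitz functions has order $d^{-1/2}$.

\begin{corollary}
For $d\ge2$, the infimum over all operators (\ref{T}) with $\deg B_k\le d$ of
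\[
 \sup\big\{\|Tf-f\|_\infty:\ f\text{ is $1$-Lipschitz on }[0,1]\big\}
\]
has the exact order $(\log d)^2/d$.
\end{corollary}

\begin{proof}
The supremum equals $\max_u\sum_k|u-u_k|B_k(u)$, as the functions $f(t)=|t-u|$
show. For the system of Theorem~\ref{thm:main}(i) with $u_k=k/n$, this is
$O(1/n)$ by (\ref{local}). For any admissible system it is at least $E|U-u_Z|$,
to which Theorem~\ref{thm:lower} applies.
\end{proof}

These operators are not required to reproduce linear functions or to preserve
convexity, so there is no conflict with \cite{BD80}.

\section{Total positivity: A lower bound}\label{sec:tp}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $U$ be uniform on $[0,1]$, and let $V$ take values in $[0,1]$.
Suppose that, for every partition of $[0,1]$ into consecutive intervals
$I_1,\ldots,I_m$, the functions
\[
 f_j(u)=\Pr(V\in I_j\mid U=u)
\]
are polynomials of degree at most $d$ and are $\TP$ in $(j,u)$. Then
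$E|U-V|\ge\kappa(\log d)^2/d$, where $\kappa>0$ is an absolute constant.
\end{theorem}

We shall find a combination of the $f_j$ that decays too quickly for a polynomial
of low degree. The decay comes from the factorials in the next lemma, whose proof
uses the standard interpretation of minors by nonintersecting paths
\cite{Lindstrom73,FZ00}.

\begin{lemma}\label{lem:paths}
Let $\cL$ be a product of matrices $\Id+t\,e_{i+1}e_i^\T$ of order $h+k$, with
$t\ge0$. Let $1\le a_1<\cdots<a_k\le h$ and $k_i=\#\{p:a_p\le i\}$. Then
\[
 0\le\det\big(\cL_{h+q,\,a_p}\big)_{1\le p,q\le k}
 \le\prod_{q=1}^k\cL_{h+q,h}\ \prod_{i=1}^{h-1}\frac{\cL_{i+1,i}^{\,k_i}}{k_i!}.
\]
\end{lemma}

\begin{proof}
Regard each factor as offering, at its own time, one step of weight $t$ from
level $i+1$ to level $i$. Then $\cL_{ab}$ is the total weight of paths from level
$a$ to level $b$. By the Binet--Cauchy formula, the minor is the total weight of
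families of nonintersecting paths from the levels $h+q$ to the levels $a_q$.

The $q$th path begins with a segment from $h+q$ to $h$, and all such segments
have total weight $\cL_{h+q,h}$. For each $i<h$, the family uses a set of $k_i$
distinct steps from $i+1$ to $i$. The weights of all steps between these levels
sum to $\cL_{i+1,i}$, so all such sets have total weight at most
$\cL_{i+1,i}^{k_i}/k_i!$. A family is determined by the steps that it uses. The
bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\sigma=E|U-V|$. We have $\sigma>0$, since a polynomial cannot agree almost
everywhere with the indicator of $[0,1/2]$. Let $m=\lfloor10^{-5}/\sigma\rfloor$.
It suffices to show that $m\log^2m=O(d)$ when $m$ exceeds an absolute constant,
since this implies $m+1=O(d/\log^2d)$ in all cases.

\smallskip\noindent
(i) \emph{Selection of intervals.}
Let $I_1,\ldots,I_m$ have length $1/m$. With $t=1/(400m)$, the probability that
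$U$ and $V$ lie in different intervals is at most $2mt+\sigma/t\le1/100$. Hence
the stochastic matrix $\alpha_{ij}=m\int_{I_i}f_j$ satisfies
$\sum_j(1-\alpha_{jj})\le m/100$. Call $j$ \emph{good} if $\alpha_{jj}\ge3/4$,
and \emph{bad} otherwise. At most $m/25$ indices are bad.

Let $S(j)$ be the number of good indices minus the number of bad indices up to
$j$, and let $j_0$ minimize $S$ on $[m/4,3m/4]$. Since $j-2m/25\le S(j)\le j$, we
have $j_0\le m/3$. For $j_0<j\le3m/4$, at least half of the indices in $(j_0,j]$
are good. Thus the good indices $j_1<j_2<\cdots$ that follow $j_0$ satisfy
\begin{equation}\label{jh}
 j_h\le j_0+2h,\qquad h\le m/5 .
\end{equation}

Let $A_h=(\alpha_{j_pj_q})_{1\le p,q\le h}$. In the maximum row sum norm,
$\|A_h-\Id\|\le1/2$, so $\|A_h^{-1}\|\le2$. The polynomials
\[
 g_h(u)=\big(f_{j_1}(u),\ldots,f_{j_h}(u)\big)A_h^{-1}e_h
\]
have degree at most $d$ and satisfy $|g_h|\le2$ on $[0,1]$. The mean of $g_h$
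over $I_{j_p}$ is $0$ for $p<h$ and $1$ for $p=h$.

\smallskip\noindent
(ii) \emph{Small minors.}
Put $k=\lfloor m^{1/4}\rfloor$ and $M=\lfloor m^{1/3}\rfloor$, and let
$\sqrt m\le h\le m/5$. We claim that
\begin{equation}\label{minor}
 \big|\det\big(g_{a_p}(u_q)\big)_{k\times k}\big|
 \le2^{kh}(k!)^{-(h-M)}\le m^{-kh/5}
\end{equation}
whenever $a_1<\cdots<a_k\le M$ and $j_h/m\le u_1<\cdots<u_k\le1$. The second
inequality follows from $k!\ge(k/e)^k$.

For the first, form a square matrix of order $h+k$ as follows. For $p\le h$, its
$p$th column lists the means of $f_{j_p}$ over $I_{j_1},\ldots,I_{j_h}$, followed
by the values of $f_{j_p}$ at $u_1,\ldots,u_k$. Its last $k$ columns are zero.
This matrix is $\TP$. By Lemma~\ref{lem:LW}, it is a limit of matrices
$\cL\Delta\mathcal U$.

The $i$th column of $\cL$ is the product of the first $i$ columns of
$\cL\Delta\mathcal U$, the inverse of its leading $i\times i$ block, and $e_i$.
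For $i\le h$, this column therefore converges to the list of means and values of
$g_i$, whose entries are at most $2$ in modulus. Apply Lemma~\ref{lem:paths} and
pass to the limit. Since $k_i=k$ for $M\le i<h$, we obtain (\ref{minor}).

\smallskip\noindent
(iii) \emph{A rapidly decaying polynomial.}
For $h$ as above, let $\Delta_p$ be the largest modulus of a $p\times p$ minor of
$g_a(u)$ with $a\le M$ and $j_h/m\le u\le1$, and put $\Delta_0=1$. By
(\ref{minor}), some $p<k$ satisfies $\Delta_p>0$ and
$\Delta_{p+1}\le m^{-h/5}\Delta_p$. Choose a minor attaining $\Delta_p$.

Suppose that $g=\sum_{a\le M}\gamma_ag_a$, with $\sum_a|\gamma_a|=1$, vanishes at
the $p$ points of this minor. Bordering the minor with the function $g$ and a
point $u\ge j_h/m$ gives $|g(u)|\Delta_p\le\Delta_{p+1}$. Hence
\begin{equation}\label{decay}
 |g(u)|\le m^{-h/5},\qquad j_h/m\le u\le1 .
\end{equation}
Let $h$ run through the powers of two in $[\sqrt m,m/5]$. This imposes at most
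$k\log_2m<M$ linear conditions, so a single $g$ satisfies (\ref{decay}) for all
these $h$.

If $\mu_p$ is the mean of $g$ over $I_{j_p}$, then
$|\gamma_p|\le|\mu_p|+2\sum_{a<p}|\gamma_a|$. By induction,
$1\le\frac12\,3^M\max_{p\le M}|\mu_p|$. Thus $f=g/2$ satisfies $|f|\le1$ on
$[0,1]$, and $|f(u_0)|\ge3^{-M}$ at some point $u_0$ with
$1/4\le j_0/m\le u_0\le1/2$. For $8/\sqrt m\le t\le1/4$, choose a power of two
$h\in[mt/8,mt/4]$. Then (\ref{jh}) and (\ref{decay}) give
\begin{equation}\label{decay2}
 |f(u_0+t)|\le m^{-mt/40}.
\end{equation}

\smallskip\noindent
(iv) \emph{The degree.}
The trigonometric polynomial $F(z)=f((1+\sin z)/2)$ has degree at most $d$ and is
bounded by one on $\mathbb R$. The functions $e^{\pm\ii dz}F(z)$ are bounded in
the upper and lower half-planes, respectively. Poisson's inequality
\cite[Chapter III]{Koosis88} therefore gives, for nonreal $\zeta$,
\[
 \log|F(\zeta)|\le|\im\zeta|\Big(d+\frac1\pi\int_{\mathbb R}
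 \frac{\log|F(x)|}{|x-\zeta|^2}\,\dd x\Big).
\]
Let $z_0\in[-\pi/6,0]$ correspond to $u_0$, and put $y=20/\sqrt m$. The
derivative of $(1+\sin z)/2$ lies in $[2/5,1/2]$ on $[-\pi/6,\pi/6]$. Hence
(\ref{decay2}) gives
\[
 \log|F(z_0+s)|\le-\frac{sm\log m}{100},\qquad y\le s\le1/2 .
\]
If $|\zeta-z_0|=y$, then $|z_0+s-\zeta|\le2s$ in this range. Averaging over the
circle and using subharmonicity, we find
\[
 -M\log3\le\log|F(z_0)|
 \le\frac{2y}{\pi}\Big(d-\frac{m\log m}{400\pi}\log\frac{\sqrt m}{40}\Big).
\]
Since $M/y=O(m^{5/6})$, it follows that $m\log^2m=O(d)$.
\end{proof}

\section{Wronskians of damped theta functions}\label{sec:theta}

This section proves Lemma~\ref{lem:W}. We keep the notation (\ref{theta}), assume
that $N$ is large, and put
\[
 \tau=\ii/L,\qquad\Lambda=\mathbb Z+\tau\mathbb Z,\qquad
 \epsilon=e^{-3L},\qquad\eta=e^{-2L}.
\]
We use the two theta functions
\[
 \theta(z)=L^{-1/2}\sum_{m\in\mathbb Z}e^{-\pi m^2/L+2\pi\ii mz},\qquad
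 \vartheta(z)=\sum_{j\in\mathbb Z}(-1)^je^{-\pi L(z-j-1/2)^2}.
\]
The first agrees with (\ref{theta}) by Poisson summation. The function $\theta$
is even, and $\vartheta$ is odd. With $\mu(z)=e^{\pi/L-2\pi\ii z}$, the series
give
\begin{equation}\label{periods}
\begin{aligned}
 \theta(z+1)&=\theta(z),&\theta(z+\tau)&=\mu(z)\theta(z),\\
 \vartheta(z+1)&=-\vartheta(z),&\vartheta(z+\tau)&=-\mu(z)\vartheta(z).
\end{aligned}
\end{equation}
The zeros of $\vartheta$ are simple and are the points of $\Lambda$
\cite[Chapter 21]{WW27}. The function $\lambda=-\vartheta'/\vartheta$ satisfies
\[
 \lambda(z+1)=\lambda(z),\qquad\lambda(z+\tau)=\lambda(z)+2\pi\ii,\qquad
 \lambda(1/2)=0 .
\]

Up to normalization, $e^{x\lambda(z)}\theta(x+z)/\theta(x)$ is Hermite's solution
of Lam\'e's equation \cite[Chapter 23]{WW27}. It is the elliptic Baker--Akhiezer
function of soliton theory \cite{Krichever80}, and pairing it with a dual
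function by residues is a standard device there. A connection between real
spectral curves and total positivity is developed in \cite{AG18}. For our
purpose, its Fourier coefficients in $x$ decay too slowly. We shall damp them by
a factor whose poles lie only on $\Lambda$, where $\lambda$ is already singular.

Put $\nu(y)=e^{(y-L)/20}$ and $\nu_k=\lfloor\nu(k/L)\rfloor$, and define
\[
 \chi(z)=\prod_{k\ge L^2}\Big[\big(1-e^{-2\pi k/L}e^{2\pi\ii z}\big)
 \big(1-e^{-2\pi k/L}e^{-2\pi\ii z}\big)\Big]^{-\nu_k}.
\]
The product converges to an even, $1$-periodic meromorphic function, with poles
in $\Lambda$ and with $\chi(\bar z)=\overline{\chi(z)}$. Let
$\Omega=\{z:\dist(z,\Lambda)>\epsilon/2\}$.

\begin{lemma}\label{lem:chi}
\emph{(a)} If $|\im z|\le L/2$, then $\chi(z)=1+O(\epsilon)$.

\emph{(b)} If $z\in\Omega$, then $\log|\chi(z)|\le120L-\nu(|\im z|)$.
\end{lemma}

\begin{proof}
Part (a) follows from
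$\sum_{k\ge L^2}\nu_ke^{-2\pi k/L+\pi L}=O(Le^{-\pi L})$.

For (b), we may assume that $y=\im z\ge0$. Put $h(t)=-\log(1-e^{-2\pi t})$ for
$t>0$. The function $e^th(t)=\sum_{j\ge1}e^{(1-2\pi j)t}/j$ is decreasing, and
its integral over $(0,\infty)$ is less than one. Hence its sum over any
progression with difference $1/L$ and first term at least $1/L$ is at most $L$.

The first factor with index $k$ contributes at most $\nu_kh(y+k/L)$ to
$\log|\chi(z)|$. Since $\nu_k\le\nu(y)e^{y+k/L}$, the first factors contribute at
most $L\nu(y)$ in total.

For the second factors, put $t_k=y-k/L$, so that $\nu_k\le\nu(y)e^{|t_k|}$. If
$|t_k|\ge1/L$, the contribution is at most
\[
 \nu_k\big(h(|t_k|)-2\pi\max\{t_k,0\}\big),
\]
and the terms involving $h$ sum to at most $2L\nu(y)$. At most two indices have
$|t_k|<1/L$. For them, with $w=z-k\tau$,
\[
 |1-e^{-2\pi\ii w}|=2e^{\pi t_k}|\sin\pi w|
 \ge4e^{-\pi/L}\dist(w,\mathbb Z)\ge\epsilon,
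\]
so each contributes at most $2\nu(y)\cdot3L$. Altogether,
\[
 \log|\chi(z)|\le15L\nu(y)-2\pi\sum_{k\ge L^2,\ t_k\ge1/L}\nu_kt_k .
\]

If $y\le L+40$, then $\nu(y)\le e^2$, and (b) follows. If $y>L+40$, at least
$20L$ indices satisfy $20\le t_k\le40$. Each has $k\ge L^2$ and
$\nu_k\ge e^{-2}\nu(y)/2$. The subtracted term is then at least
$400\pi e^{-2}L\nu(y)\ge160L\nu(y)$, and (b) follows again.
\end{proof}

For $x\in\mathbb C$ and $z\in\Omega$, define
\begin{equation}\label{Psi}
 \Psi(x,z)=e^{x\lambda(z)}L^{-1/2}\sum_{m\in\mathbb Z}
 \chi(z+m\tau)\,e^{-\pi m^2/L+2\pi\ii m(x+z)}.
\end{equation}
By Lemma~\ref{lem:chi}(b), the series converges locally uniformly, so $\Psi$ is
holomorphic on $\mathbb C\times\Omega$. It is real when $x$ and $z$ are real.
Expand
\[
 \Psi(x,z)=\sum_{s\ge0}f_s(x)\,(z-1/2)^s .
\]
The $f_s$ are entire and real on $\mathbb R$. The required polynomials will be
Taylor polynomials of these functions.

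\begin{proof}[Proof of Lemma \ref{lem:W}]
Throughout, $0\le j,l,s<N$.

\smallskip\noindent
(i) \emph{Estimates for the theta functions.}
The Gaussian series show that $|\theta|,|\vartheta|\le2$ for $|\im z|\le1/L$. By
Cauchy's estimate, their first two derivatives are $O(L^2)$ for
$|\im z|\le1/(2L)$. Moreover,
\[
 \vartheta(1/2)=1+o(1),\qquad\vartheta'(0)=(2\pi+o(1))Le^{-\pi L/4},\qquad
 NL^2\epsilon\,e^{\pi L/4}=O(\eta).
\]
Together with (\ref{thetasize}), these facts show that, for $|z|=\epsilon$ and
real $t$, each of
\begin{equation}\label{ratios}
 \frac{\vartheta(z)}{\vartheta'(0)z},\qquad-z\lambda(z),\qquad
 -\frac{\vartheta(z-1/2)}{\vartheta(1/2)},\qquad\frac{\theta(t+z)}{\theta(t)}
\end{equation}
equals $1+O(\eta)$. On the circle $|z-1/2|=\epsilon$, they give
\begin{equation}\label{half}
 |\lambda(z)|\le1,\qquad1/2\le|\vartheta(z)|\le2,\qquad
 |\vartheta(z-1/2)|\ge e^{-4L}.
\end{equation}

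\smallskip\noindent
(ii) \emph{A doubly periodic product.}
Fix $x\in[0,N]$, and define
\begin{align*}
 G_l(z)&=e^{-x\lambda(z)}\,\partial_x^l\Psi(x,z)
 =L^{-1/2}\sum_m\lambda(z+m\tau)^l\,\chi(z+m\tau)\,
 e^{-\pi m^2/L+2\pi\ii m(x+z)},\\
 H_j(z)&=\frac{\vartheta(z)^{j-1}\,\theta\big(z-x-(j+1)/2\big)}
 {\vartheta(z-1/2)^{j+1}} .
\end{align*}
Both functions have period $1$. Shifting the index of summation gives
$G_l(z+\tau)=\mu(x+z)G_l(z)$, while (\ref{periods}) gives
$H_j(z+\tau)=H_j(z)/\mu(x+z)$. Hence $G_lH_j$ is $\Lambda$-periodic.

Consider the rectangle $-1/4\le\re z\le3/4$, $|\im z|\le1/(2L)$, with the disc
$|z|<\epsilon$ removed. The only possible singularity of $G_lH_j$ in this region
is a pole at $1/2$. The integrals over opposite sides cancel, so
\begin{equation}\label{residue}
 \Res_{z=1/2}G_lH_j=-\frac1{2\pi\ii}\oint_{|z|=\epsilon}G_l(z)H_j(z)\,\dd z .
\end{equation}

\smallskip\noindent
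(iii) \emph{The integral over the small circle.}
Let $|z|=\epsilon$. Then
\[
 \lambda(z)^{-l}G_l(z)-\theta(x+z)=L^{-1/2}\sum_m
 \Big[\Big(1+\frac{2\pi\ii m}{\lambda(z)}\Big)^l\chi(z+m\tau)-1\Big]
 e^{-\pi m^2/L+2\pi\ii m(x+z)}.
\]
For $|m|\le L^2/3$, the bracket is $O(NL^2\epsilon)$ by (\ref{ratios}) and
Lemma~\ref{lem:chi}(a). These terms contribute $O(NL^2\epsilon)$ in total. For
$|m|>L^2/3$, Lemma~\ref{lem:chi}(b) bounds each term by
$2\exp(120L+|m|-\pi m^2/L)$. These terms contribute $O(e^{-L^3/4})$. Using
(\ref{thetasize}) and (\ref{ratios}), we conclude that
\begin{align*}
 G_l(z)&=(-z)^{-l}\,\theta(x)\,\big(1+O(N\eta)\big),\\
 H_j(z)&=\gamma_j\,z^{j-1}\,\theta\big(x+(j+1)/2\big)\,\big(1+O(N\eta)\big),
\end{align*}
where $\gamma_j=\vartheta'(0)^{j-1}(-\vartheta(1/2))^{-j-1}$. Thus
(\ref{residue}) yields
\begin{equation}\label{matrix}
 \Res_{z=1/2}G_lH_j=(-1)^{l+1}\gamma_j\,\epsilon^{j-l}\,\theta(x)\,
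 \theta\big(x+(j+1)/2\big)\,\big(\delta_{jl}+O(N\eta)\big).
\end{equation}
The factor preceding the last parenthesis has modulus at least $e^{-O(NL)}$.

\smallskip\noindent
(iv) \emph{The residue in terms of the $f_s$.}
Since $H_j$ has a pole of order $j+1$ at $1/2$,
\begin{equation}\label{triangular}
 \Res_{z=1/2}G_lH_j=\sum_{s=0}^jf_s^{(l)}(x)\,b_{sj}(x),\qquad
 b_{sj}(x)=\Res_{z=1/2}\,(z-1/2)^se^{-x\lambda(z)}H_j(z).
\end{equation}
The matrix $(b_{sj})$ is triangular. Because $\lambda(1/2)=0$, its diagonal
entries are
\begin{equation}\label{diagonal}
 b_{jj}(x)=\vartheta(1/2)^{j-1}\,\vartheta'(0)^{-j-1}\,\theta(x+j/2).
\end{equation}
Integrating over $|z-1/2|=\epsilon$ and using (\ref{half}), we also get
$|b_{sj}(x)|\le e^{O(NL)}$.

\smallskip\noindent
(v) \emph{Passage to polynomials.}
Let $x$ now be complex, with $|x|\le4N$, and let $|z-1/2|=\epsilon$. By
(\ref{Psi}), (\ref{half}) and Lemma~\ref{lem:chi}(b),
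\[
 |\Psi(x,z)|\le e^{4N+120L}\sum_m\exp\big(26N|m|-\nu(|m|/L-1)\big).
\]
For $|m|\ge4L^2$ we have $\nu(|m|/L-1)\ge e^{|m|/(40L)}\ge27N|m|$, because
$N\le e^{L/100}$. The sum is therefore at most $e^{O(NL^2)}$. Cauchy's estimate
in $z$ gives
\[
 |f_s(x)|\le e^{O(NL^2)},\qquad|x|\le4N .
\]

Let $p_s$ be the Taylor polynomial of $f_s$ at $0$ of degree $K_1NL^2$, where
$K_1$ is a sufficiently large absolute integer. Then $|f_s-p_s|\le e^{-NL^2}$ for
$|x|\le2N$. Cauchy's estimate on discs of radius $N$ gives
\[
 \big|f_s^{(l)}(x)-p_s^{(l)}(x)\big|\le l!\,N^{-l}e^{-NL^2}\le e^{-NL^2},
 \qquad0\le x\le N .
\]
Replacing $f_s$ by $p_s$ in (\ref{triangular}) changes the sum by at most
$e^{O(NL)-NL^2}$. This is absorbed by the error term in (\ref{matrix}). Hence
$\sum_{s\le j}p_s^{(l)}(x)b_{sj}(x)$ also has the form (\ref{matrix}).

\smallskip\noindent
(vi) \emph{The determinant.}
Take determinants over $0\le j,l<k$. The powers of $\epsilon$ cancel. A matrix of
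order at most $N$ with entries $O(N\eta)$ has eigenvalues $O(N^2\eta)$, so
\[
 \det\big(\delta_{jl}+O(N\eta)\big)=1+O(N^3\eta)=1+O(e^{-L}).
\]
It follows that
\[
 W_k(x)\prod_{j=0}^{k-1}b_{jj}(x)=\big(1+O(e^{-L})\big)
 \prod_{j=0}^{k-1}(-1)^{j+1}\gamma_j\,\theta(x)\,\theta\big(x+(j+1)/2\big).
\]
Substitute (\ref{diagonal}). The product of the ratios
$\theta(x+(j+1)/2)/\theta(x+j/2)$ telescopes to $\theta(x+k/2)/\theta(x)$, and
the remaining constants are real and nonzero. This proves (\ref{W}).
\end{proof}

\begin{remark}
The two logarithms in the degree $n\log^2n$ have different sources. Consecutive
Fourier modes in (\ref{Psi}) are spaced $1/L$ apart in $z$, where
$L\asymp\log n$ makes the weights $w_j$ sufficiently concentrated. The factor
$\chi$ then needs a further height of order $\log n$ to become negligible.
Theorem~\ref{thm:lower} shows that neither logarithm can be removed. We have not
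determined whether $d^2(1-\rho_d)/(\log d)^4$ converges.
\end{remark}

\end{document}
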